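\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fix}{\mathtt{Fix}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{A Short Convergence Proof for\\ Hierarchical Optimization-Derived Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Hierarchical Optimization-Derived Learning (HODL), due to Liu, Liu, Zeng, Zhang and Zhang, trains a parameterized fixed-point scheme by mixing a vanishing gradient step on the loss into every iteration. Its main theorem says that the minimizers and optimal values of the unrolled problems approach those of the underlying bilevel problem, even when fixed points are not unique. In this work we give an elementary proof of about one page. The idea is to delete the loss from the last $m$ of $k$ iterations. This moves the output by $O(m/k)$ and leaves an orbit of a single non-expansive map, along which the residual is $O(m^{-1/4})$ by telescoping. The argument needs neither smoothness of the loss nor a bound on the step-size constant, and it improves the uniform bound on the squared residual from $O(k^{-1/8}\sqrt{\log k})$ to $O(k^{-2/5})$. Two hypotheses, feasibility and closedness, must be stated more carefully than in the original, and we show that the theorem is false otherwise. We also prove the companion results on stationary points and on the scheme without aggregation.
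\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{I}{n} Optimization-Derived Learning, a network is obtained by unrolling an iterative solver and making its ingredients trainable. Two sets of unknowns are then coupled: the optimization variable $u$, which the solver updates, and the learning variable $\omega$, which determines the solver. The HODL framework of Liu et al.~\cite{hodl} expresses this coupling as the minimization of a loss $\ell(u,\omega)$ subject to $u=\T(u,\omega)$, where $\T(\cdot,\omega)$ is non-expansive.

The basic question is whether training a network of depth $K$ solves this problem as $K\to\infty$. The main theorem of~\cite{hodl}, its Theorem~3.1, answers it affirmatively. The difficulty is that the trained parameter changes with $K$. The last iterate must therefore be nearly a fixed point \emph{uniformly} in $\omega$, although the iteration is projected, varies with time, and contains loss steps whose sizes are not summable. We show that this estimate follows quickly if the loss steps are treated simply as small errors.

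\subsection{Related Works}

The proofs for~\cite{hodl} are given in its conference version~\cite{bmo}, which builds on the analysis of bilevel descent aggregation in~\cite{bda}. The qualitative statement reappears, under the same kind of hypotheses, in~\cite[Theorem~IV.2]{l2e}. In this line of work the loss is smooth, and the step sizes are restricted so that the loss step is itself non-expansive.

Our ingredients have earlier sources. Comparing an inexact orbit with an exact orbit restarted from one of its points is a standard device for non-expansive maps; see Pustylnik, Reich and Zaslavski~\cite{prz} and Reich and Zaslavski~\cite{rz}. The bound on the steps of an exact averaged iteration by telescoping and monotonicity is classical~\cite{bc,dy}. Bravo, Cominetti and Pavez-Sign\'e~\cite{bcp} obtain finer residual bounds for inexact Krasnoselskii--Mann iterations through a Markov reward process. We do not use those bounds, and we do not claim that our exponent is optimal.

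For the convergence of the loss, we use the fact that the distance to the solution set eventually decreases whenever it exceeds a threshold. Arguments of this type are familiar in hierarchical minimization, from the work of Ogura and Yamada~\cite{oy}, Cabot~\cite{cabot} and Solodov~\cite{solodov}. Nonsmooth losses over fixed-point sets are treated by Iiduka~\cite{iiduka}. The last step, from pointwise convergence of the loss and uniform feasibility to convergence of minimizers, is a condensed form of the recipe in~\cite{bda}. The stationary analysis follows the usual route of differentiating a contraction~\cite{grazzi,bmo}.

\subsection{Our Contributions}

Our contribution is a short route through these ideas to the HODL theorem. Table~\ref{tab} compares the outcomes.

\begin{itemize}
\item We prove the uniform residual estimate from one chain of inequalities for the iteration \emph{without} the loss, together with the triangle inequality. The only information it uses about the loss is a bound on its gradient.

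\item We deduce all conclusions of \cite[Theorem~3.1]{hodl}, with a better rate and fewer conditions on the loss and step sizes. No convergence theorem is quoted. The tools are compactness, the gradient inequality for convex functions, and the non-expansiveness of projections.

\item We make two hypotheses precise. A fixed point must exist \emph{inside} the constraint set, and, for the statement about minimizers, the operator must be closed \emph{jointly} in $(u,\omega)$. Section~\ref{sec:ex} shows that the printed statement fails if either is omitted.

\item For completeness, we prove the two companion results of~\cite{hodl}, with the required regularity in $\omega$ made explicit.
\end{itemize}

\begin{table}[t]
\centering
\caption{Requirements and rates in the main theorem.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline
 & \cite{hodl,bmo} & This work\\
\hline
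Loss in $u$ & convex, $L_\ell$-smooth & convex\\
Step constant & $0<s<\lambda_{\min}(G_{lb})/L_\ell$ & $s>0$\\
Squared residual & $O(k^{-1/8}\sqrt{\log k})$ & $O(k^{-2/5})$\\
\hline
\end{tabular}
\end{table}

\section{The Algorithmic Framework}

In this section we recall the model and the algorithm of~\cite{hodl}, and put the iteration in the form used in the proofs.

\subsection{The Hierarchical Model}

Let $U\subseteq\R^n$ be closed and convex, and let $\Omega\subseteq\R^d$ be nonempty. Given $\D:\R^n\times\Omega\to\R^n$ and $\alpha\in(0,1)$, set $\T(u,\omega)=(1-\alpha)u+\alpha\D(u,\omega)$. The HODL problem is
\begin{equation}\label{eq:problem}
\min_{u\in U,\ \omega\in\Omega}\ \ell(u,\omega)\quad\text{s.t.}\quad u=\T(u,\omega).
\end{equation}
For a given $\omega$, its feasible set and optimal value are
\[
F(\omega)=\Fix(\T(\cdot,\omega))\cap U,\qquad
\varphi(\omega)=\inf_{u\in F(\omega)}\ell(u,\omega).
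\]

\subsection{Solution Strategy}

Each $\omega$ comes with a symmetric positive definite matrix $G_\omega$. Write $\|u\|_G=(u^\top Gu)^{1/2}$, let $P_\omega$ be the projection onto $U$ in the norm $\|\cdot\|_{G_\omega}$, and put
\[
g(u,\omega)=G_\omega^{-1}\nabla_u\ell(u,\omega).
\]
If $\ell(\cdot,\omega)$ is convex but not differentiable, $\nabla_u\ell$ may be any subgradient.

When $\omega$ is fixed we drop it from the notation, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to $G_\omega$. Let $\mu\in[0,1)$, $s>0$ and $s_k=s/(k+1)$. Starting from $u^0\in\R^n$, the algorithm computes
\begin{equation}\label{eq:alg}
u^k=P\Big(\mu\big(u^{k-1}-s_kg(u^{k-1})\big)+(1-\mu)\T u^{k-1}\Big).
\end{equation}
It is called aHODL when $\mu>0$ and sHODL when $\mu=0$. With
\[
\beta=\alpha(1-\mu),\quad W=(1-\beta)I+\beta\D,\quad t_k=\mu s_k,
\]
we have $\beta\in(0,1)$, and Eq.~\eqref{eq:alg} becomes
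\begin{equation}\label{eq:alg2}
u^k=P\big(Wu^{k-1}-t_kg(u^{k-1})\big).
\end{equation}
Training at depth $K$ minimizes $\varphi_K(\omega)=\ell(u^K(\omega),\omega)$ over $\Omega$.

\section{Theoretical Analysis}

Section~\ref{sec:approx} contains the main theorem and its entire proof. Sections~\ref{sec:stat} and~\ref{sec:shodl} treat stationary points and sHODL.

\subsection{Approximation Quality Analysis}\label{sec:approx}

We work under two assumptions.

\begin{assumption}\label{as:loss}
$\Omega$ is compact, $U$ is convex and compact, and $F(\omega)\neq\emptyset$ for all $\omega\in\Omega$. The loss $\ell$ is continuous on $\R^n\times\Omega$ and convex in $u$.
\end{assumption}

\begin{assumption}\label{as:op}
There are matrices $G_{ub}$, $G_{lb}$ with $G_{ub}\succeq G_\omega\succeq G_{lb}\succ0$ for all $\omega\in\Omega$, and each $\D(\cdot,\omega)$ is non-expansive in $\|\cdot\|_{G_\omega}$.
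\end{assumption}

In~\cite{hodl}, the fixed-point set is only said to be nonempty. That it meets $U$ is needed for $\varphi$ to be finite, and is implied by the first conclusion below. The closedness of $\D$ is stated there for each fixed $\omega$, in which form it already follows from non-expansiveness. We read it as closedness in $(u,\omega)$, which holds for every continuous $\D$, and we need it only in part~(2).

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:loss} and~\ref{as:op} hold, and let $\mu\in(0,1)$ and $s>0$.
\begin{itemize}
\item[(1)] For every $\omega\in\Omega$, as $k\to\infty$,
\begin{gather*}
\dist\big(u^k(\omega),\Fix(\T(\cdot,\omega))\big)\to0,\\
\ell(u^k(\omega),\omega)\to\varphi(\omega).
\end{gather*}
There is also $C>0$ such that, for all $\omega\in\Omega$ and $k\ge1$,
\begin{align*}
\|u^k(\omega)-\T(u^k(\omega),\omega)\|_{G_{lb}}^2&\le Ck^{-2/5}\\
&\le C\sqrt{\tfrac{1+\ln(1+k)}{k^{1/4}}}.
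\end{align*}

\item[(2)] Suppose that the graph of $\D:\R^n\times\Omega\to\R^n$ is closed. Then $\inf_\Omega\varphi_K\to\inf_\Omega\varphi$. If $\omega^K$ minimizes $\varphi_K$ on $\Omega$, then every limit point $(\bar u,\bar\omega)$ of $(u^K(\omega^K),\omega^K)$ solves Eq.~\eqref{eq:problem}. In particular, $\bar u=\T(\bar u,\bar\omega)$ and $\bar\omega$ minimizes $\varphi$.
\end{itemize}
\end{thm}

Two constants make the estimates uniform in $\omega$. Let $\Delta$ be the diameter of $U$ in $\|\cdot\|_{G_{ub}}$. Let $M$ be the maximum of $\ell(u+e,\omega)-\ell(u,\omega)$ over the compact set where $u\in U$, $\|e\|_{G_{lb}}\le1$ and $\omega\in\Omega$. Convexity gives
\begin{equation}\label{eq:convex}
\langle g(u),e\rangle\le\ell(u+e)-\ell(u)\qquad(e\in\R^n).
\end{equation}
Maximizing over $\|e\|\le1$ shows that $\|g\|\le M$ on $U$. Note that $u^k\in U$ for $k\ge1$.

The main step is a bound on the residual $r(u)=\|u-\D u\|$, which is a $2$-Lipschitz function of $u$.

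\begin{lemma}\label{lem}
Let Assumptions~\ref{as:loss} and~\ref{as:op} hold, and let $\mu\in[0,1)$. There is $C_1$, independent of $\omega$, such that $r(u^k)\le C_1k^{-1/5}$ for all $k\ge1$.
\end{lemma}

\begin{IEEEproof}
\emph{The iteration without the loss.} The map $R=P\circ W$ is non-expansive and takes values in $U$. Fix $z\in F$ and put $c=\beta(1-\beta)$. For $x\in U$,
\begin{equation}\label{eq:chain}
\begin{aligned}
c\|x-Rx\|^2\le c\,r(x)^2&\le\|x-z\|^2-\|Rx-z\|^2\\
&\le2\Delta\|x-Rx\|.
\end{aligned}
\end{equation}
The first inequality holds because $x=Px$ and $\|x-Wx\|=\beta r(x)$. The last follows by factoring the difference of squares. The middle one follows from the identity
\[
\|Wx-z\|^2=(1-\beta)\|x-z\|^2+\beta\|\D x-z\|^2-c\,r(x)^2,
\]
since $\|Rx-z\|\le\|Wx-z\|$ and $\|\D x-z\|\le\|x-z\|$.

Along the orbit $x,Rx,R^2x,\dots$, the step lengths do not increase, and the third expression in Eq.~\eqref{eq:chain} telescopes. Hence $cm\|R^mx-R^{m+1}x\|^2\le\Delta^2$. Applying Eq.~\eqref{eq:chain} at $R^mx$ now gives, for $m\ge1$,
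\begin{equation}\label{eq:exact}
r(R^mx)\le\sqrt2\,\Delta\,c^{-3/4}m^{-1/4}.
\end{equation}

\emph{Deleting the last $m$ loss steps.} By Eq.~\eqref{eq:alg2}, we have $\|u^j-Ru^{j-1}\|\le Mt_j$ for $j\ge2$. Since $R$ is non-expansive, these errors at worst add up. Thus, for $1\le m\le k/2$,
\[
\|u^k-R^mu^{k-m}\|\le M\sum_{j=k-m+1}^kt_j\le 2Ms\,\frac mk .
\]
Together with Eq.~\eqref{eq:exact} for $x=u^{k-m}$, this yields
\[
r(u^k)\le\sqrt2\,\Delta\,c^{-3/4}m^{-1/4}+4Ms\,\frac mk .
\]
For $k\ge32$, take $m=\lfloor k^{4/5}\rfloor\le k/2$. For $k<32$, use $r(u^k)\le2\|u^k-z\|\le2\Delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(1) The rate follows from Lemma~\ref{lem}, because $\|u-\T u\|_{G_{lb}}\le r(u)$.

Fix $\omega$, and let $S$ be the nonempty compact set of minimizers of $\ell$ on $F$. Put
\[
a_k=\dist(u^k,S)^2,\qquad h_k=\ell(u^k)-\varphi .
\]
Both limits follow once we show that $a_k\to0$. For $k\ge1$, let $z\in S$ be nearest to $u^k$. The maps $P$ and $\T$ are non-expansive and fix $z$. So Eq.~\eqref{eq:alg}, the convexity of $\|\cdot\|^2$, and Eq.~\eqref{eq:convex} with $e=z-u^k$ give
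\begin{equation}\label{eq:descent}
\begin{aligned}
a_{k+1}&\le\mu\|u^k-z-s_{k+1}g(u^k)\|^2+(1-\mu)a_k\\
&\le a_k-t_{k+1}\big(2h_k-s_{k+1}M^2\big).
\end{aligned}
\end{equation}

Let $\varepsilon>0$. There is $\delta>0$ such that, for all large $k$, $a_k\ge\varepsilon$ implies $h_k\ge\delta$. Otherwise a subsequence with $a_k\ge\varepsilon$ would converge to a point of loss at most $\varphi$. That point would lie in $F$ by Lemma~\ref{lem}, and hence in $S$, a contradiction. Since $h_k$ is bounded and $s_k\to0$, Eq.~\eqref{eq:descent} shows that, for all large $k$,
\[
a_{k+1}\le
\begin{cases}
a_k-\delta t_{k+1}&\text{if }a_k\ge\varepsilon,\\
2\varepsilon&\text{if }a_k<\varepsilon.
\end{cases}
\]
As $\sum t_k=\infty$, the second case must occur, and from then on $a_k\le2\varepsilon$. Thus $a_k\to0$.

(2) Take any $\omega^K\in\Omega$ with $\varphi_K(\omega^K)\le\inf_\Omega\varphi_K+1/K$. Such points exist because $\ell$ is bounded on $U\times\Omega$, and they include any exact minimizers. By part~(1), $\varphi_K\to\varphi$ pointwise, so $\limsup_K\varphi_K(\omega^K)\le\inf_\Omega\varphi$.

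Let $(u^K(\omega^K),\omega^K)\to(\bar u,\bar\omega)$ along a subsequence. By the uniform rate, $\D(u^K(\omega^K),\omega^K)\to\bar u$ along it as well, so closedness gives $\bar u\in F(\bar\omega)$. With the limit taken along this subsequence,
\[
\inf_\Omega\varphi\le\varphi(\bar\omega)\le\ell(\bar u,\bar\omega)
=\lim\varphi_K(\omega^K)\le\inf_\Omega\varphi .
\]
Equality holds throughout, so $(\bar u,\bar\omega)$ solves Eq.~\eqref{eq:problem}. Since $U\times\Omega$ is compact, every subsequence has a further subsequence of this kind. Hence $\varphi_K(\omega^K)$, and with it $\inf_\Omega\varphi_K$, tends to $\inf_\Omega\varphi$.
\end{IEEEproof}

\subsection{Stationary Analysis}\label{sec:stat}

We turn to \cite[Theorem~3.2]{hodl}, in which the operator is a contraction and there is no projection. So that derivatives make sense, the data are defined for $\omega$ in a neighborhood of $\Omega$. The initial point $u^0$ does not depend on $\omega$.

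\begin{assumption}\label{as:loss2}
$\Omega$ is compact and $U=\R^n$. The loss $\ell$ is of class $C^2$, and $\nabla_u\ell(\cdot,\omega)$ is $L_\ell$-Lipschitz for all $\omega\in\Omega$.
\end{assumption}

\begin{assumption}\label{as:op2}
Assumption~\ref{as:op} holds, and there is $\bar\rho\in(0,1)$ such that $\D(\cdot,\omega)$ is $\bar\rho$-Lipschitz in $\|\cdot\|_{G_\omega}$ for all $\omega\in\Omega$. The maps $\D$ and $\omega\mapsto G_\omega$ are of class $C^1$.
\end{assumption}

In~\cite{hodl}, the partial derivatives of $\T$ are assumed to be Lipschitz in $u$, which we do not need. Their continuity in $\omega$ and the regularity of $G_\omega$ are left unstated there. Some such regularity is required: $\nabla\varphi_k$ involves the derivative of $G_\omega$, and part~(2) below can fail when $\partial_\omega\T$ is discontinuous (Section~\ref{sec:ex}).

\begin{thm}\label{thm:stat}
Let Assumptions~\ref{as:loss2} and~\ref{as:op2} hold, and let $\mu\in[0,1)$ and $s>0$.
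\begin{itemize}
\item[(1)] $\nabla\varphi_k\to\nabla\varphi$ uniformly on $\Omega$.
\item[(2)] If $\omega^K\in\Omega$ and $\nabla\varphi_K(\omega^K)\to0$, then $\nabla\varphi(\bar\omega)=0$ at every limit point $\bar\omega$ of $\omega^K$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
The map $W(\cdot,\omega)$ is a contraction with factor $q=1-\beta(1-\bar\rho)<1$. We use twice that, for real numbers $x_k\ge0$,
\begin{equation}\label{eq:seq}
x_k\le(q+o(1))x_{k-1}+o(1)\quad\Longrightarrow\quad x_k\to0 .
\end{equation}
Indeed, for $q<q'<1$ and any $\varepsilon>0$, we eventually have $x_k-\varepsilon\le q'(x_{k-1}-\varepsilon)$.

Matrices carry the operator norms induced by $\|\cdot\|_{G_\omega}$ on $\R^n$ and the Euclidean norm on $\R^d$. These are equivalent to the Euclidean operator norms, uniformly in $\omega$. Let $u^*(\omega)$ be the fixed point of $W(\cdot,\omega)$, and let $A$ and $B$ be the derivatives of $W$ in $u$ and $\omega$ at $(u^*(\omega),\omega)$. Since $\|A\|\le q$, the matrix $I-A$ is invertible. By the implicit function theorem, $u^*$ is given near each point of $\Omega$ by a $C^1$ branch of fixed points, whose Jacobian satisfies $J=AJ+B$. In particular $u^*$ and $J$ are continuous and bounded on $\Omega$.

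Let $x_k=\sup_\Omega\|u^k-u^*\|$. The map $g$ is Lipschitz in $u$, uniformly in $\omega$, and $g(u^*(\omega),\omega)$ is bounded. So Eq.~\eqref{eq:alg2} gives $x_k\le(q+O(t_k))x_{k-1}+O(t_k)$, and $x_k\to0$ by Eq.~\eqref{eq:seq}.

All the pairs $(u^k(\omega),\omega)$ therefore lie in one compact set, on which the derivatives of $W$ and $g$ are bounded and uniformly continuous. Hence the derivatives $A_k$ and $B_k$ of $W-t_kg$ in $u$ and $\omega$ at $(u^{k-1}(\omega),\omega)$ converge uniformly to $A$ and $B$. The Jacobian of $u^k$ satisfies $J_k=A_kJ_{k-1}+B_k$, so
\[
J_k-J=A_k(J_{k-1}-J)+(A_k-A)J+(B_k-B).
\]
By Eq.~\eqref{eq:seq} again, $\sup_\Omega\|J_k-J\|\to0$. It follows that
\[
\nabla\varphi_k=\nabla_\omega\ell(u^k,\omega)+J_k^\top\nabla_u\ell(u^k,\omega)
\]
converges uniformly to $\nabla_\omega\ell(u^*,\omega)+J^\top\nabla_u\ell(u^*,\omega)=\nabla\varphi$. This proves~(1). In the situation of~(2) it gives $\nabla\varphi(\omega^K)\to0$, and the claim follows from the continuity of $\nabla\varphi$.
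\end{IEEEproof}

\subsection{Convergence without Aggregation (sHODL)}\label{sec:shodl}

Lemma~\ref{lem} and Theorem~\ref{thm:stat} allow $\mu=0$. The stationary half of \cite[Proposition~3.1]{hodl} is thus already proved, and the other half needs no new estimate.

\begin{proposition}
Let Assumptions~\ref{as:loss} and~\ref{as:op} hold, and let $F(\omega)$ be a single point for every $\omega\in\Omega$. Then Theorem~\ref{thm:main} also holds for $\mu=0$.
\end{proposition}

\begin{IEEEproof}
Lemma~\ref{lem} gives the rate. By compactness, it also forces $u^k(\omega)$ to converge to the point of $F(\omega)$, which proves part~(1). The proof of part~(2) used only part~(1) and closedness.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

In this section we show that the hypotheses made explicit above cannot be omitted. Each example satisfies the literal assumptions of the corresponding theorem in~\cite{hodl}. Throughout, $n=d=1$, $G_\omega=1$, $\ell(u,\omega)=\frac12(u-1)^2$ and $\mu,s\in(0,1)$.

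\textbf{Fixed Points Must Meet $U$.} Let $U=\Omega=[0,1]$ and $\D\equiv2$. For $k\ge1$, the iterate $u^k$ is at distance at least $1$ from the fixed-point set $\{2\}$. In general, $U$ is compact and the fixed-point set is closed, so the first limit in Theorem~\ref{thm:main}(1) can hold only if $F(\omega)\ne\emptyset$. Our part~(1) therefore covers every instance in which the printed part~(1) is true.

\textbf{Closedness in $u$ Alone Is Not Enough.} Let $U=[0,2]$, $\Omega=[0,1]$ and $u^0=2$. Put $\D(u,\omega)=(1-\omega)u$ for $\omega>0$, and $\D(u,0)=0$. Each $\D(\cdot,\omega)$ is closed and non-expansive, with $0$ as its only fixed point, so $\varphi\equiv\frac12$. For fixed $K$, the function $u^K$ is continuous on $(0,1]$, and
\[
\lim_{\omega\downarrow0}u^K(\omega)=1+\prod_{k=1}^K(1-t_k)>1 .
\]
On the other hand, $u^K(1)\to0$ by Theorem~\ref{thm:main}(1). So for every large $K$ there is $\omega^K$ with $u^K(\omega^K)=1$. Then $\min_\Omega\varphi_K=0$ does not tend to $\frac12$, and the limit $\bar u=1$ is not a fixed point.

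\textbf{Differentiability in $\omega$ Is Not Enough.} Let $U=\R$, $\Omega=[-1,1]$ and $\D(u,\omega)=f(\omega)$, where $f(\omega)=\omega/2+\omega^2\sin(1/\omega)$ and $f(0)=0$. Each $\varphi_K$ is a smooth function of $f(\omega)$, so it is stationary at every zero of $f'$. These zeros accumulate at $0$, but $\varphi'(0)=-\frac12$. The conclusion of Theorem~\ref{thm:stat}(2) therefore fails.

\section{Conclusions}

This paper reproves the joint convergence of HODL by separating the roles of the operator and the loss. Feasibility comes from the operator: over the last $k^{4/5}$ steps, the algorithm stays close to an orbit of one non-expansive map. Optimality then comes from the convexity of the loss and the divergence of $\sum s_k$. With the roles separated, the main theorem needs neither smoothness nor a restriction on the step-size constant, and the uniform residual rate improves.

\end{document}
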